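# Smoothing the ℓ₀ Penalty Makes Penalized Likelihood Estimation Harder: Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection with $n$ coefficients and $m$ observations takes $2^n$ unpenalized fits. We show, under stated complexity hypotheses, that global optimization with its continuous substitutes costs more in the worst case. For least absolute deviations, support vector machines, and logistic and Poisson regression, take any nonnegative computable penalty with $p'>0$ and $p''<0$ on some interval. Approximating the optimal value within $1/m$ is then W[1]-hard in $n$. Unless FPT = W[1], no running time $f(n)m^{O(1)}$ is possible, for any $f$. For least squares, take the hard-threshold penalty, MCP, or SCAD with a sufficiently large shape parameter. An exact algorithm with running time $2.06^n$, up to polynomial factors, would decide satisfiability of CNF formulas with $N$ variables and $N^{2-\gamma}$ clauses in randomized time $(2-\varepsilon)^N$.

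**Keywords:** folded concave penalty; best subset selection; fine-grained complexity; W[1]-hardness; least absolute deviations; support vector machines

**AMS Subject Classification:** 62J07; 68Q17; 68Q27

## 1. Introduction

Folded concave penalties such as SCAD [2] and MCP [3] were proposed as continuous replacements for the $\ell_0$ penalty, partly to avoid a search over all submodels. Huo and Chen [1] proved that several such penalties still give NP-hard problems, in least squares, least absolute deviations (LAD) and support vector machines (SVM). Their conjectures on bridge, logistic and Poisson regression were settled in [4] and [5], which also prove strong NP-hardness.

These results place $\ell_0$ and its replacements in one class. They do not say which is more expensive, although exact solvers have been built for both [6, 7]. We show that, under the hypotheses of Section 2.2, the replacements are more expensive.

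| Loss | $\ell_0$ penalty | Smoothed penalty | Assumption |
|---|---|---|---|
| Least squares | $2^n$ fits | no $2.06^n$ algorithm (hard-threshold, MCP, SCAD with large $a$) | H2 |
| LAD, hinge, logistic, Poisson | $2^n$ fits | no $f(n)m^{O(1)}$ algorithm (hard-threshold, MCP, SCAD, bridge, Nikolova) | H1 |

To our knowledge, these are the first lower bounds for folded concave penalties that exceed the cost of examining every submodel. The closest fine-grained results, by Gupte and Vaikuntanathan [8], concern the sparsity-constrained problem itself.

The proofs borrow several ideas. Encoding a clique by points on convex curves follows Knauer, König and Werner [9], who separate Euclidean from $\ell_1$ norm maximization over polytopes. Our least squares gadget rests on O'Neil's count of the cube edges that a hyperplane can cut [10]. We also use Behrend's convexity argument [11], the packing of many tests into one number as in Williams [12], the fixed-weight removal of negations as in Cygan et al. [13], and Schuler's width reduction [14]. The main new ingredient is a regression problem in 15 coefficients that has more than $2^{15}$ global minimizers and multiplies an input signal by a factor depending on the minimizer chosen.

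Section 2 formulates the problems and the hypotheses. Section 3 treats least squares, Section 4 treats LAD, and Section 5 treats SVM and generalized linear models. Section 6 discusses the limits of the results. Proofs are in the appendices.

## 2. Problem Formulation

Let $\Phi\in\mathbb Q^{m\times n}$ have rows $\phi_i^T$, and let $y\in\mathbb Q^m$. We consider

$$(PL)\qquad \min_{x\in\mathbb R^n}\ \sum_{i=1}^m \ell(y_i,\phi_i^Tx)+\lambda_0\sum_{j=1}^n p(|x_j|).$$

The losses $(y-t)^2$ and $|y-t|$ give the problems (PLS) and (PLAD). We also use the hinge loss $[1-yt]_+$ and the logistic loss $\log(1+e^{-yt})$, with $y=\pm1$, and the Poisson loss $e^t-yt$, with $y\in\{0,1,2,\dots\}$. Unless stated otherwise, $\lambda_0$ and the parameters of $p$ are fixed positive rationals.

### 2.1. Some Penalty Functions and Upper Bounds

For $t\ge0$, the penalties of interest are these.

- $\ell_0$: $p(t)=I(t\ne0)$.
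- Hard-threshold: $p(t)=\lambda^2-(\lambda-t)_+^2$.
- MCP: $p(0)=0$ and $p'(t)=(\lambda-t/a)_+$.
- SCAD: $p(0)=0$ and $p'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>1$.
- Bridge: $p(t)=t^c$, with $0<c<1$.
- Nikolova: $p(t)=t/(1+t)$.

**Proposition 2.1.**

1. *With the $\ell_0$ penalty, (PL) reduces to $2^n$ unpenalized fits.*
2. *(PLS) reduces to at most $3^n$ convex quadratic programs for hard-threshold and MCP, and to at most $4^n$ for SCAD.*
3. *For the LAD and hinge losses and any concave $p\ge0$, a global minimizer lies among at most $\binom{m+n}{n}$ explicitly computable points.*

See Appendix D. Unpenalized fits are linear systems for least squares, linear programs for LAD and hinge, and smooth convex programs for the other two losses.

### 2.2. Hypotheses

The Exponential Time Hypothesis and the weighted clique hypothesis were reported refuted in 2026 [16, 17, 18], and we use neither. Our theorems are unconditional reductions. They become lower bounds under the following assumptions.

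**H1** (FPT $\ne$ W[1]). No algorithm decides whether an $N$-vertex graph has a $k$-clique in time $f(k)N^{O(1)}$ with $f$ computable.

**H2.** For some $\gamma>0$, there is no $\varepsilon>0$ such that a randomized algorithm decides satisfiability of CNF formulas with $N$ variables and at most $N^{2-\gamma}$ clauses in time $O(2^{(1-\varepsilon)N})$.

H1 is standard; see [19] for its present role. H2 places no bound on clause width. It is stronger than the corresponding hypothesis for unrestricted CNF formulas, which [17] lists as not known to be ruled out. The best algorithms we know for the range in H2 save a factor $2^{\Theta(N/\log N)}$ over exhaustive search [14, 15].

## 3. A Lower Bound Above $2^n$ for PLS Estimators

We say that (PLS) is *solvable in base $c$* if a possibly randomized algorithm decides whether the minimum is at most a given rational, in time $c^n$ times a polynomial in the input length.

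**Theorem 3.1 (Least squares).** *There is an absolute constant $a_0$ with the following property. Let $p$ be the hard-threshold penalty, MCP, or SCAD with $a\ge a_0$. Suppose (PLS) is solvable in base $2.06$, even if only for designs in which $\Phi^T\Phi$ has condition number below $2$. Then for every $\gamma>0$ there is $\varepsilon>0$ such that satisfiability of CNF formulas with $N$ variables and at most $N^{2-\gamma}$ clauses can be decided in randomized time $O(2^{(1-\varepsilon)N})$.*

The proof is in Appendix A. Combining it with Proposition 2.1 gives the separation.

**Corollary 3.2.** *Under H2, the infimum of the bases in which (PLS) is solvable is at most $2$ for $\ell_0$. It lies in $[2.06,3]$ for hard-threshold and MCP, and in $[2.06,4]$ for SCAD with $a\ge a_0$.*

The reason is that these penalties give a coefficient three roles. It can be zero, lie on the flat part of $p$, or lie on the curved part. We build a *cell* of 15 coefficients whose global minimizers have seven zero coefficients, seven on the flat part, and one on the curved part. Their number is

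$$T=15\binom{14}{7}=51480>2.06^{15}.$$

Independent copies of the cell already give a (PLS) instance with $T^{n/15}$ isolated global minimizers, with no hypothesis needed. Best subset selection on a design of full column rank has at most $2^n$.

A count of minimizers is not a lower bound on time. The hard step is to test a formula on the states of the cells without adding any coefficients. When the data of a cell are shifted by $z$, all its minimizers remain tied, and each moves by $z$ times a vector that identifies it. Feeding one cell's displacement into the next therefore forms long products of state-dependent factors, although the loss is only quadratic.

## 4. Least Absolute Deviations Regression

For the remaining losses the separation is much wider. We require two conditions on the penalty.

**D1.** $p\ge0$, and on some interval $I=[\alpha,\beta]\subset(0,\infty)$ it is twice continuously differentiable, with $p'>0$ and $p''<0$.

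**D2.** On $I$, $p$ can be evaluated within $\epsilon$ in time polynomial in $1/\epsilon$.

Every penalty in Section 2.1 except $\ell_0$ satisfies both.

**Theorem 4.1 (Penalized LAD).** *Assume D1 and D2. Given an $N$-vertex graph and $k\le N$, one can construct in polynomial time an instance of (PLAD) with $n=2k$ and $m=N^{O(1)}$, such that knowing the optimal value within $1/m$ decides whether the graph has a $k$-clique. All numerators and denominators in the data are $m^{O(1)}$.*

The proof is in Appendices B and C. It also shows that if $\lambda_0=m$, as in the normalization of [2], the error $1/m$ can be replaced by $m^{1-\delta}$ for any fixed $\delta>0$.

**Corollary 4.2.** *For hard-threshold, MCP, SCAD, bridge and Nikolova, approximating (PLAD) within $1/m$ is W[1]-hard in $n$. Under H1 it cannot be done in time $f(n)m^{O(1)}$ with $f$ computable. Moreover, time $f(n)m^{o(n)}$ would solve $k$-clique in time $f(2k)N^{o(k)}$.*

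Thus the exponent in Proposition 2.1(3) has the right order, unless clique search has such an algorithm. Best subset LAD takes time $2^n m^{O(1)}$ on the same data.

## 5. Support Vector Machines, Logistic and Poisson Regression

Here the response cannot supply arbitrary offsets. Two properties of the loss replace them. Below, $c$ and $C$ are positive constants.

**E1.** For some response $y^0$, the function $w(t)=\ell(y^0,t)$ is nonnegative, with $w(t)\ge c$ for $t\ge0$ and $w(t)\le C/|t|$ for $t<0$.

**E2.** Some finite sum $\pi(t)=\sum_s\ell(y_s,c_st)$, with rational $c_s$, has a minimizer $t^*>0$ such that $\pi(t)-\pi(t^*)\ge c\min\{1,(t-t^*)^2\}$. Both $t^*$ and $\pi(t^*)$ are computable within $\epsilon$ in time polynomial in $1/\epsilon$.

**Theorem 5.1 (General losses).** *Under D1, D2, E1 and E2, the conclusion of Theorem 4.1 holds for (PL), with $n=2k+1$.*

The proof is in Appendix C. The conditions hold in the following cases.

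- Hinge: $y^0=-1$, $\pi(t)=[1-t]_++[1+t/2]_+$, and $t^*=1$.
- Logistic: $y^0=-1$, $\pi(t)=2\log(1+e^{-t})+\log(1+e^t)$, and $t^*=\log2$.
- Poisson: $y^0=0$, $\pi(t)=e^t-2t$, and $t^*=\log2$.

This classifies the piecewise smooth penalties.

**Corollary 5.2.** *Take the LAD, hinge, logistic or Poisson loss. Let $p\ge0$ be nondecreasing, twice continuously differentiable outside a finite set, and computable as in D2 on compact intervals avoiding that set.*

1. *If $p''\ge0$ wherever it exists, then (PL) reduces to $2^{O(n)}$ convex programs.*
2. *Otherwise, approximating (PL) within $1/m$ is W[1]-hard in $n$.*

For part 1, cut the range of each coefficient at zero and at the exceptional points of either sign, and enumerate the pieces. For part 2, $p'$ is nonnegative and strictly decreasing on some interval, so D1 holds on a subinterval.

The $\ell_0$ and capped $\ell_1$ penalties fall under part 1. For these losses, jumps and corners in the penalty cost only a single exponential. The extra difficulty comes from the smooth concave arc.

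## 6. Discussion and Conclusion

Under H1 and H2, smoothing the $\ell_0$ penalty can raise the cost of the global estimator above that of trying every submodel. The size of the increase depends on the loss. Least squares stays single exponential for the piecewise quadratic penalties considered here, while the other four losses lose fixed-parameter tractability. NP-hardness does not distinguish these cases.

The results are worst-case statements about global optimization. They do not affect the guarantees for local optimizers in [2, 3]. The instances in Sections 4 and 5 use covariates of polynomial size, and those in Section 3 use numbers with polynomially many digits.

Theorem 3.1 does not cover the customary SCAD value $a=3.7$, nor the bridge and Nikolova penalties, although Sections 4 and 5 cover all three. We also do not know the exact base for least squares, or whether H2 can be weakened to its unrestricted form.

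## Appendix A. Proof of Theorem 3.1

Put
$$P_\delta(t)=1-(1-t)_+^2+(\delta-t)_+^2-\delta^2,\qquad t\ge0 .$$
Up to rational rescaling of the argument and the value, hard-threshold and MCP equal $P_0$, and SCAD equals $P_{1/a}$. Such rescalings can be absorbed in the quadratic part of the objective without changing its condition number. We therefore take $\lambda_0p=P_\delta$. Logarithms in this appendix are to base 2, and $N$ is large.

### A.1. The cell

A *state* is a pair $\sigma=(i_0,S)$ with $S\subset\{1,\dots,15\}$, $|S|=7$ and $i_0\in\{1,\dots,15\}\setminus S$. There are $T$ states. Given $\epsilon\in(0,1)$, put $r=\epsilon/(1-\epsilon)$ and

$$u_\sigma=\tfrac12e_{i_0}+(1+\tfrac r2)\mathbf 1_S,\qquad v_\sigma=e_{i_0}-r\mathbf 1_S .$$

**Lemma A.1.** *There are positive rationals $\epsilon\le1/101$, $z_0$ and $c_0$ with the following property. For every rational $\delta\in[0,\epsilon/8]$ there is a rational quadratic polynomial $q(x,z)$ on $\mathbb R^{15}\times\mathbb R$, with quadratic part $(1-\epsilon)\|x\|^2+2\epsilon(\sum_i x_i)^2$ in $x$, such that*
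$$F(x,z)=q(x,z)+\sum_iP_\delta(|x_i|)$$
*satisfies, for $|z|\le z_0$,*

$$F(u_\sigma+zv_\sigma,z)=0\ \text{ for all }\sigma,\qquad F(x,z)\ge c_0\min\Big\{1,\ \min_\sigma\|x-u_\sigma-zv_\sigma\|^2\Big\}.$$

We take $a_0=8/\epsilon$.

*Proof.* Let $|z|\le1/20$, $\theta=\frac12+z$ and $U=1+r(1-\theta)$. Then $\xi_\sigma:=u_\sigma+zv_\sigma=\theta e_{i_0}+U\mathbf 1_S$. Define

$$h(t)=\epsilon^{-1}\big[(1-\epsilon)t^2-2(1-\epsilon\theta)t+P_\delta(|t|)+\delta^2\big],$$
$$H(x)=\sum_ih(x_i)+2\Big(\sum_ix_i-7U-\theta\Big)^2 .$$

Direct calculation gives

$$\begin{aligned}
h(t)&=t(2\theta-t)+\epsilon^{-1}\big[(t-1)_+^2+(\delta-t)_+^2\big] && (t\ge0),\\
h(t)&=h(U)+(t-U)^2/r && (t\ge1),\\
h(t)&\ge h(0)+|t|/\epsilon && (t\le0).
\end{aligned}\tag{A1}$$

The value $H^*=H(\xi_\sigma)=7h(0)+7h(U)+\theta^2$ does not depend on $\sigma$, and it is quadratic in $z$. Put $F=\epsilon(H-H^*)$. This has the required form and vanishes at each $\xi_\sigma$.

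Let $\mathcal N_\sigma$ be the sup-norm ball of radius $1/200$ about $\frac12e_{i_0}+\mathbf 1_S$.

*Inside $\mathcal N_\sigma$.* Write $d=x-\xi_\sigma$ and use (A1) with $r\le1/100$.

- If $i\notin S\cup\{i_0\}$, then $h(x_i)-h(0)\ge|x_i|/2\ge50d_i^2$.
- If $i\in S$ and $x_i\ge1$, then $h(x_i)-h(U)=d_i^2/r\ge50d_i^2$.
- If $i\in S$ and $x_i<1$, then $h(x_i)-h(U)\ge(1-x_i)/2+(U-1)^2/r\ge50d_i^2$.
- Finally, $h(x_{i_0})-h(\theta)=-d_{i_0}^2$.

Put $A=\sum_{i\ne i_0}d_i^2$ and $D=\sum_id_i$. By Cauchy–Schwarz, $d_{i_0}^2\le\frac32D^2+42A$. Hence

$$H(x)-H^*\ge50A-d_{i_0}^2+2D^2\ge8A+\tfrac12D^2\ge\|d\|^2/6 .$$

*Outside the balls.* We claim that $H\ge H^*+\kappa$ there, for some $\kappa>0$ and all sufficiently small $\epsilon$ and $|z|$, uniformly in $\delta\le\epsilon/8$.

Suppose not. Then there is a sequence with $\epsilon,z\to0$ and points outside the balls at which $H\le H^*+o(1)=\frac14+o(1)$. By (A1), a subsequence converges to some $x\in[0,1]^{15}$ satisfying

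$$\sum_ix_i(1-x_i)+2\big(s-\tfrac{15}2\big)^2\le\tfrac14,\qquad s=\sum_ix_i .$$

On the slice of the cube with sum $s$, the first term is strictly concave. It is minimized exactly at the vertices of the slice, which have at most one fractional coordinate. Writing $\{s\}$ for the fractional part, this minimum is

$$\{s\}(1-\{s\})\ge\tfrac14-\big(s-\tfrac{15}2\big)^2 .$$

So $s=15/2$, and $x$ is a vertex of the slice. Such a vertex is the centre of some $\mathcal N_\sigma$, a contradiction.

Fix $\epsilon$ and $z_0$ small enough, and take a rational $c_0\le\epsilon\min\{1/6,\kappa\}$. ∎

### A.2. Wiring the cells

A state has 30 binary *features*: "$i\in S$" and "$i=i_0$", for $1\le i\le15$. Exactly eight hold in each state, and they determine the state.

For each feature $\varphi$ there is a rational vector $b_\varphi$ such that

$$\langle b_\varphi,v_\sigma\rangle\ge0\ \text{ for all }\sigma,\quad\text{with equality exactly when $\sigma$ has $\varphi$.}\tag{A2}$$

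Indeed, the functions $(v_\sigma)_i+r$ and $1-(v_\sigma)_i$ have this property for the two kinds of feature. They are linear in $v_\sigma$, because its entries always sum to $1-7r\ne0$. After scaling, all $\langle b_\varphi,u_\sigma\rangle$ and $\langle b_\varphi,v_\sigma\rangle$ are integers. Let the integer $G\ge2$ bound their absolute values and the norms $\|b_\varphi\|$.

A *positive clause* is a nonempty list of distinct cells, each paired with a feature. An assignment of states satisfies it if some listed cell has its listed feature.

**Lemma A.2.** *Fix $\gamma\in(0,1)$. Consider a system of positive clauses on $\nu=\Theta(N)$ cells. Suppose every clause has length at most $K=O(\log N)$, and every cell lies in at least one and at most $N^{1-\gamma}$ clauses. Satisfiability of the system reduces, in time $2^{o(N)}$, to $2^{o(N)}$ instances of (PLS). Each has $15\nu$ coefficients, length $N^{O(1)}$, and a Gram matrix of condition number below $2$.*

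*Proof.* **Step 1: tags.** Colour the clauses greedily, so that clauses of one colour have equal length and share no cell. At most $K(KN^{1-\gamma}+1)\le N^{1-\gamma/2}$ colours are needed.

Let $e=\lceil8/\gamma\rceil$ and $R=\lceil N^{(1-\gamma/2)/e}\rceil$. Give the colours distinct tags $t\in\{0,\dots,R-1\}^e$. With indeterminates $Z,Y_0,\dots,Y_e$, put

$$\omega_t=Z\,Y_0^{\|t\|^2}\prod_{i=1}^eY_i^{t_i}.$$

A product of tag monomials equals $\omega_t^s$ only if it has $s$ factors, all equal to $\omega_t$. To see this, compare exponents. There must be $s$ tags $t^{(l)}$, with $\sum_l t^{(l)}=st$ and $\sum_l\|t^{(l)}\|^2=s\|t\|^2$. Hence $\sum_l\|t^{(l)}-t\|^2=0$.

**Step 2: links.** Cell $j$ has coefficients $x^j\in\mathbb R^{15}$. We define affine *inputs* $z_j(x)$ and a linear *output* $o(x)$, all initially zero. Take a clause with tag $t$, cells $j_1<\dots<j_l$ and features $\varphi_1,\dots,\varphi_l$. It contributes $l+1$ *links*:

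- add $\omega_t$ to $z_{j_1}$;
- for $i<l$, add $\omega_t\langle b_{\varphi_i},x^{j_i}\rangle$ to $z_{j_{i+1}}$;
- add $\omega_t\langle b_{\varphi_l},x^{j_l}\rangle$ to $o$.

Let $E$ be the total number of links, so $\nu\le E\le N^{O(1)}$.

Each $z_j$ depends only on earlier cells. For an assignment $\boldsymbol\sigma=(\sigma_j)$, the equations $x^j=u_{\sigma_j}+z_j(x)v_{\sigma_j}$ therefore have a unique solution $x(\boldsymbol\sigma)$.

Expanding this recursion writes $o(x(\boldsymbol\sigma))$ as a sum over chains of consecutive links that end at the output. Every link in a chain contributes its monomial and an integer factor. The first link has factor $1$ or $\langle b_\varphi,u_\sigma\rangle$, and each later link has factor $\langle b_\varphi,v_\sigma\rangle$. Here $\sigma$ is the state of the cell that the link leaves. So $o(x(\boldsymbol\sigma))$ is an integer polynomial, and its coefficients of $Z$-degree $s$ have absolute sum at most $(EG)^s$.

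Let $O_{\boldsymbol\sigma}$ be its part of $Z$-degree at most $K+1$. Suppose the clauses with tag $t$ have length $l$. By Step 1, a chain contributing to $\omega_t^{l+1}$ has $l+1$ links, all with tag $t$. Clauses with that tag share no cell, so the chain consists of all the links of one clause. The coefficient of $\omega_t^{l+1}$ is thus

$$\sum_{\text{clauses with tag }t}\ \prod_{i=1}^l\langle b_{\varphi_i},v_{\sigma_{j_i}}\rangle .$$

By (A2), $\boldsymbol\sigma$ satisfies the system exactly when these designated coefficients vanish for all tags.

**Step 3: guessing the other coefficients.** The number of products of at most $K+1$ tag monomials is at most

$$R^{e+2}(\log N)^{O(1)}\le N^{1-\gamma/4}(\log N)^{O(1)}.$$

Call an integer combination $P$ of these products a *candidate* if its coefficients are bounded by $(EG)^{K+1}$ in absolute value and its designated coefficients vanish. Each coefficient has $O(\log^2N)$ bits, so there are $2^{o(N)}$ candidates, and they can be listed in that time. The system is satisfiable exactly when some $O_{\boldsymbol\sigma}$ is a candidate.

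Let $J=N^{O(1)}$ exceed every exponent of a $Y_i$ in these products. Substitute

$$X=16(EG)^{K+2},\qquad Y_i=X^{-J^i},\qquad Z=X^{-J^{e+1}},$$

and put $\Delta=XZ^{K+2}$. All these numbers have polynomially many digits.

Distinct products become distinct powers of $X$, each an integer multiple of $\Delta$. Since $X$ is at least 16 times the coefficient bound,

$$O_{\boldsymbol\sigma}\ne P\ \text{ as polynomials}\quad\Longrightarrow\quad|O_{\boldsymbol\sigma}-P|\ge\Delta .\tag{A3}$$

The discarded terms satisfy

$$|o(x(\boldsymbol\sigma))-O_{\boldsymbol\sigma}|\le\sum_{s\ge K+2}(EGZ)^s\le\Delta/8 .\tag{A4}$$

**Step 4: the objective.** For each candidate $P$, define

$$f_P(x)=\sum_{j=1}^\nu F(x^j,z_j(x))+(o(x)-P)^2 .$$

The constant part of $z=(z_j)$, its linear part, and the form $o$ all have norm at most $\eta:=EG/X\le\nu^{-2}$. Induction on $j$ shows that $|z_j(x(\boldsymbol\sigma))|\le z_0$. If $O_{\boldsymbol\sigma}=P$, then Lemma A.1 and (A4) give $f_P(x(\boldsymbol\sigma))\le\Delta^2/64$.

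Conversely, suppose $f_P(x)\le\Delta^2/16$. We have $q(x^j,z_j)\ge\frac12\|x^j\|^2-C(1+z_j^2)$ for a constant $C$, and $\|z(x)\|\le\eta(1+\|x\|)$. These bounds force $\|x\|=O(\sqrt\nu)$, and hence $|z_j(x)|\le z_0$ for all $j$.

Lemma A.1 now applies to every cell. It gives states $\sigma_j$ for which the errors $d^j=x^j-u_{\sigma_j}-z_j(x)v_{\sigma_j}$ satisfy $\|d\|\le\Delta/(4\sqrt{c_0})$. As $\|v_\sigma\|\le2$,

$$\|x-x(\boldsymbol\sigma)\|\le\|d\|+2\eta\|x-x(\boldsymbol\sigma)\| .$$

It follows that $|o(x)-o(x(\boldsymbol\sigma))|\le2\eta\|d\|\le\Delta/4$. Also $|o(x)-P|\le\Delta/4$. With (A4), this gives $|O_{\boldsymbol\sigma}-P|\le5\Delta/8$, so $O_{\boldsymbol\sigma}=P$ by (A3).

Thus the system is satisfiable exactly when $\min f_P\le\Delta^2/16$ for some candidate $P$.

**Step 5: the design.** We can write

$$f_P(x)=x^TQx-2b^Tx+\text{const}+\sum_iP_\delta(|x_i|).$$

The rational matrix $Q$ is within $O(\eta)$ of a block diagonal matrix with eigenvalues $1-\epsilon$ and $1+29\epsilon$. It is therefore positive definite, with condition number below 2.

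Symmetric Gaussian elimination gives $Q=\sum_i\rho_il_il_i^T$, with rational vectors $l_i$ and positive rationals $\rho_i$. A positive rational $u/v=uv/v^2$ is a sum of $O(1+\log uv)$ rational squares, by the binary expansion of $uv$. So we can compute a rational $\Phi$ with $\Phi^T\Phi=Q$ in polynomial time. With $y=\Phi Q^{-1}b$, the objective of (PLS) differs from $f_P$ by a known constant. ∎

### A.3. Narrow formulas

Fix a multiple $L$ of $T$. Consider $L\times30$ binary arrays whose rows are feature vectors of states. Call such an array *balanced* if each column "$i\in S$" has $7L/15$ ones and each column "$i=i_0$" has $L/15$ ones.

Let $W$ be the number of balanced arrays. An array that uses all states equally often is balanced, so $W\ge T^L/(L+1)^T$. Since $2.06^{15}<51100<T$, we may fix $L$ so large that

$$W\ge2\cdot2.06^{15L}.$$

Put $d=30L$.

**Lemma A.3.** *Suppose (PLS) is solvable in base $2.06$ on the designs of Lemma A.2, and fix $\gamma\in(0,1)$. Then satisfiability of formulas with $N$ variables, at most $N^{2-\gamma}$ clauses, and width $k\le\frac{\gamma}{4L}\log N$ can be decided in randomized time $2^{(1-1/d)N+o(N)}$.*

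*Proof.* Let $D=N^{1-\gamma}\log^2N$. At most $N/\log N$ variables occur more than $D$ times. Enumerate their values and simplify, keeping them as unused variables.

Colour the variables with at most $kD+1$ colours, so that variables in a common clause have different colours. Split each colour class into groups of size $d$, padding with unused variables. There are $g=N/d+o(N)$ groups.

Arrange each group as an $L\times30$ array, and negate each variable independently with probability $1/2$. A fixed satisfying assignment makes all the arrays balanced with probability $(W/2^d)^g$. So $O((2^d/W)^g)$ trials suffice, if each trial searches the balanced assignments.

Regard each row as a cell. We express this search by positive clauses. Let $w$ be the prescribed number of ones in a column.

- *Balance.* For each set of $w-1$ rows in a group, require a one in that column outside the set. This forces at least $w$ ones. Both the prescribed and the actual totals in the array equal $8L$, so equality holds in every column.
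- *Negative literals.* In a balanced array, the entry in row $i$ is zero exactly when, for every set of $w$ rows containing $i$, the column has a one outside that set.

Substitute the second description into each clause and distribute. A clause becomes at most $2^{Lk}\le N^{\gamma/4}$ positive clauses, each of length at most $Lk$. The cells in each are distinct, because the original variables lie in different groups.

Every cell lies in at least one and at most $dDN^{\gamma/4}+O(1)\le N^{1-\gamma/2}$ positive clauses. Lemma A.2 therefore applies, with $\nu=Lg$ and with $\gamma/2$ in place of $\gamma$. Errors of a randomized (PLS) algorithm can be suppressed by $O(N)$ repetitions. The total time is

$$2^{o(N)}\,(2^d/W)^g\,2.06^{15Lg}\le2^{(d-1)g+o(N)} .$$

This is the claimed bound. ∎

### A.4. Removing the width restriction

Lemma A.3 holds for every $\gamma\in(0,1)$. We may therefore halve $\gamma$ whenever the number of variables falls by a constant factor.

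First suppose the width is at most $6\log N$. Let $\beta=\gamma/(16L)$, and put each variable into a set $V$ independently with a small constant probability $\rho$. A given clause has more than $\beta\log N$ variables in $V$ with probability at most $N^6\rho^{\beta\log N}\le N^{-3}$. With probability tending to one, no clause does, and $|V|\ge\rho N/2$.

Enumerate the values outside $V$, and apply Lemma A.3 on $V$ with parameter $\gamma/2$. The time is $2^{N-|V|/d+o(N)}=O(2^{(1-\varepsilon_1)N})$ for a constant $\varepsilon_1\in(0,1/2]$.

For arbitrary width, use Schuler's branching with $k_0=\lceil5\log N\rceil$. While some clause is wider than $k_0$, branch in two ways: replace it by its first $k_0$ literals, or set those literals false.

At most $N^{2l}$ leaves use the second branch $l$ times, and each has $N-k_0l$ variables. If $k_0l\le N/2$, apply the preceding algorithm, with $\varepsilon_1$ chosen for $\gamma/2$. These leaves cost

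$$O\Big(\sum_lN^{2l}\,2^{(1-\varepsilon_1)(N-k_0l)}\Big)=O\big(2^{(1-\varepsilon_1)N}\big).$$

Search the other leaves exhaustively. For them $N^{2l}2^{N-k_0l}\le2^{N-3k_0l/5}\le2^{0.7N}$, so they cost $2^{0.7N}N^{O(1)}$ in total. This proves Theorem 3.1. ∎

## Appendix B. A Polytope Adapted to the Penalty

In this appendix and the next, $c$ and $C$ denote positive constants independent of the graph. We assume that $N$ is large, and put $\eta=N^{-6}$.

**Lemma B.1.** *Assume D1 and D2. There is a constant $c_*>0$, computable within $\epsilon$ in time polynomial in $1/\epsilon$, with the following property. From an $N$-vertex graph and $k\le N$ one can compute $R=O(k^2N^2)$ affine forms $A_r$ on $\mathbb R^{2k}$ in polynomial time. Their coefficients are bounded rationals with a common denominator $N^{O(1)}$, and:*

1. *If there is a $k$-clique, some $x\in I^{2k}$ has $\min_rA_r(x)\ge\eta$ and $\sum_jp(x_j)=kc_*$.*
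2. *Otherwise, every $x$ with $\min_rA_r(x)\ge-\eta$ has $\sum_jp(|x_j|)\ge kc_*+\eta$.*

*Proof.* Take a rational $u_0$ in the interior of $I$, and let $c_*=2p(u_0)$. Near $(u_0,u_0)$, the curve $p(u)+p(v)=c_*$ is the graph of a $C^2$ function $g$, with

$$g''=-\frac{p''(u)+p''(g)\,g'^2}{p'(g)}\ge c_1$$

for a rational constant $c_1>0$. Work on a small interval about $u_0$ that, together with its image under $g$, lies in the interior of $I$.

In the middle half of this interval choose equally spaced rationals $u_1<\dots<u_N$, with spacing $h=\Theta(1/N)$. Put $Q_a=(u_a,g(u_a))$, and fix a rational $\bar v$ with $\max g<\bar v<\beta$. Define

$$\tau_a(u,v)=v-g(u_a)-g'(u_a)(u-u_a).$$

Then $\tau_a(Q_a)=0$, and $\tau_a(Q_b)\ge c_1h^2/2$ for $b\ne a$.

Write $x$ as $k$ points $(u^i,v^i)$. Impose the following inequalities.

- For each $i$: $u_1\le u^i\le u_N$ and $v^i\le\bar v$, and $(u^i,v^i)$ lies on or above each line $Q_aQ_{a+1}$.
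- For $i<j$, and each ordered pair $(a,b)$ of equal or nonadjacent vertices: $\tau_a(u^i,v^i)+\tau_b(u^j,v^j)\ge c_1h^2/2$.

A clique $a_1,\dots,a_k$ gives the feasible point $(Q_{a_1},\dots,Q_{a_k})$, whose total penalty is $kc_*$.

Conversely, suppose all the inequalities hold up to an error $4\eta$, and the total penalty is below $kc_*+\eta$. Then all coordinates lie in $I$. Put $e_i=v^i-g(u^i)$. The chord inequalities and $g''\ge c_1$ give

$$e_i\ge c\,h\min_a|u^i-u_a|-C\eta .$$

Moreover, $p(u^i)+p(v^i)-c_*=p'(\zeta_i)e_i$ for some $\zeta_i\in I$. Each of these $k$ differences is at least $-C\eta$, and their sum is below $\eta$. So $|e_i|\le Ck\eta$, and $(u^i,v^i)$ is within $Ck\eta/h=O(N^{-4})$ of some $Q_{a_i}$.

If $a_i$ and $a_j$ were equal or nonadjacent, their pair inequality would have left side $O(N^{-4})$ and right side of order $N^{-2}$. This is impossible, so the $a_i$ form a clique.

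Finally, write each inequality as "form $\ge0$", add $2\eta$ to the form, and round its coefficients to precision $\eta/C$. Bisection and difference quotients compute $g$ and $g'$ to this precision. Each form involves at most four coordinates, and the first group of inequalities keeps $x$ bounded. Rounding therefore changes each form by at most $\eta$ at all relevant points. Both assertions follow. ∎

## Appendix C. Proofs of Theorems 4.1 and 5.1

*Proof of Theorem 4.1.* Choose an integer $\Lambda=N^{O(1)}$ that is at least $\sum_rA_r(x)$ throughout $I^{2k}$. Choose an integer $M=N^{O(1)}$ with $2M\eta\ge\lambda_0(kc_*+\eta)$. Use $R+1$ observations whose residuals are the forms $MA_r(x)$ and $M(\Lambda-\sum_rA_r(x))$. The loss is

$$M\sum_r|A_r|+M\Big|\Lambda-\sum_rA_r\Big|\ \ge\ M\Lambda+2M\sum_r[-A_r]_+ ,$$

with equality on $I^{2k}$.

If there is a clique, the optimum is at most $M\Lambda+\lambda_0kc_*$. If there is none, every $x$ either has some $A_r(x)<-\eta$ or falls under part 2 of Lemma B.1. In both cases its objective is at least $M\Lambda+\lambda_0(kc_*+\eta)$.

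The gap is $\lambda_0\eta$. Add zero observations until $1/m<\lambda_0\eta/3$. For the variant with $\lambda_0=m$, first fix $m=N^{O(1)}$ with $m\ge R+1$ and $m^\delta>3/\eta$, and then choose $M$. ∎

*Proof of Theorem 5.1.* Rescale the $c_s$ in E2 by a rational, so that $t^*$ lies in the interior of $I$. Let $\tilde t$ be a rational within $\eta^2$ of $t^*$.

Introduce one more coefficient $x_0$. Obtain a linear form $\tilde A_r(x,x_0)$ from $A_r$ by multiplying its constant term by $x_0/\tilde t$. Then

$$|x_0-t^*|\le\eta^2\quad\Longrightarrow\quad|\tilde A_r(x,x_0)-A_r(x)|\le\eta/2 .$$

Choose observations whose total loss is

$$M_2\sum_rw\big(-M_1\tilde A_r(x,x_0)\big)+M_3\,\pi(x_0).$$

The integers $M_2$ and $M_3$ are numbers of repetitions. Put

$$B=\lambda_0\big(kc_*+p(t^*)\big),\qquad V=M_3\pi(t^*)+B .$$

With the constants of E1 and E2, choose the three integers, all of size $N^{O(1)}$, so that

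$$cM_2>B+\lambda_0,\qquad cM_3\eta^4>B+\lambda_0,\qquad \frac{2CRM_2}{M_1\eta}\le\frac{\lambda_0\eta}4 .$$

If there is a clique, take $x$ from Lemma B.1 and $x_0=t^*$. Every $\tilde A_r$ is at least $\eta/2$. By E1, the objective is at most $V+\lambda_0\eta/4$.

Suppose there is no clique, but some point has objective at most $V+\lambda_0\eta/2$. After subtracting $M_3\pi(t^*)$, the objective is a sum of nonnegative terms totalling at most $B+\lambda_0$. The choice of $M_2$ forces every $\tilde A_r$ to be positive. The choice of $M_3$ forces $|x_0-t^*|\le\eta^2$.

Hence $\min_rA_r(x)\ge-\eta$, and Lemma B.1 gives $\sum_{j\ge1}p(|x_j|)\ge kc_*+\eta$. Also $p(|x_0|)\ge p(t^*)-O(\eta^2)$. The objective is therefore at least $V+\lambda_0(\eta-O(\eta^2))$, a contradiction.

The gap is at least $\lambda_0\eta/4$. Since $m\ge M_3=\Omega(\eta^{-4})$, an error of $1/m$ distinguishes the two cases. ∎

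## Appendix D. Proof of Proposition 2.1

Part 1 is enumeration of supports.

For part 2, normalize hard-threshold or MCP to $P_0$. Assign each coefficient to one of three classes: fixed at zero, charged $P_0(|x_j|)$, or charged the constant $1$. Each restricted objective dominates the original one on its domain.

Let $S$ be the set of coefficients not fixed at zero, and let $D$ be the diagonal indicator matrix of the second class. The function $P_0(|t|)+t^2=2|t|+(|t|-1)_+^2$ is convex. So the restricted problem is a convex quadratic program whenever $\Phi_S^T\Phi_S-D$ is positive semidefinite. Solve all restricted problems that pass this test, and take the best value.

A global minimizer $x^*$ exists. Indeed, the objective is nonnegative and quadratic on each of finitely many polyhedra, and a quadratic bounded below on a polyhedron attains its infimum [20]. Classify the coordinates of $x^*$ by $x_j^*=0$, $0<|x_j^*|<1$ and $|x_j^*|\ge1$. Then $x^*$ minimizes the corresponding restricted objective, with the same value. That objective is quadratic near $x^*$, with Hessian $2(\Phi_S^T\Phi_S-D)$. It therefore passes the test.

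For SCAD, add a fourth class, charged $\lambda|x_j|$, for coordinates with $0<|x_j^*|\le\lambda$. The same argument applies, because $p(|t|)+t^2/(2(a-1))$ is convex and piecewise quadratic.

For part 3, consider the at most $m$ hyperplanes on which a loss term has a corner, together with the $n$ coordinate hyperplanes. Each closed region of this arrangement contains no line. On it the objective is concave and nonnegative, so its minimum is attained at a vertex. There are at most $\binom{m+n}{n}$ vertices. ∎
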